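# The Douglas–Rachford Iteration for a Regular Polygon and a Line: Convergence Depends on the Parity of the Number of Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the unit circle and a secant line, the Douglas–Rachford iteration converges from every point off the axis of symmetry. We ask what remains of this theorem when the circle is replaced by a circumscribed regular $n$-gon. We give the answer for all lines at distance at most $1-C_0/n^2$ from the center, where $C_0$ is an absolute constant. If $n$ is odd, the iteration converges to an intersection point for every such line and every starting point. If $n$ is even, it can fail exactly when the line is parallel to an edge or lies in one of an explicit family of parameter regions indexed by fractions $p/q$. In such a region the only obstruction is a single cycle of period $q$. The range of distances is optimal up to the value of $C_0$. For either parity, a random line admits a non-convergent orbit with probability of exact order $n^{-2}$.

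## 1. Introduction

The Douglas–Rachford iteration [DR56, LM79] searches for a common point of two closed sets by reflecting in each of them and averaging. It is well understood for convex sets. For non-convex sets, local convergence is known under regularity assumptions [HL13, Pha16] and for finite unions of convex sets [BN14], while global results depend on the particular geometry.

The model case is a circle and a line. Borwein and Sims [BS11] proved local convergence, and an explicit region of convergence was found in [AB13]. Benoist [Ben15] then used a Lyapunov function to prove convergence from all points off the axis of symmetry. Giladi [Gil16] showed that this convergence tolerates perturbations whose size vanishes at the axis and at the solution. Dao and Tam [DT17] extended Benoist's construction to graphs of functions, under a convexity assumption on the Lyapunov function. Cycles have been found for ellipses [BLSSS18] and for finite sets [ABT16]. For a hyperplane and a two-point set, Bauschke, Dao and Lindstrom [BDL18] showed that cycling is equivalent to the rationality of a ratio of distances.

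Giladi and Rüffer [GR17] combined local Lyapunov functions to treat the union of two lines and a third line. They proposed a polygon and a line as the next case, with the aim of reaching circles and ellipses as limits of polygons. This suggests a question in the opposite direction: *does a polygon that approximates the circle inherit its convergence behavior?* The results above do not decide this. A polygon is not a graph, the function of [DT17] loses convexity at each vertex of the upper boundary below the line, and the error made in replacing the circle by a polygon does not vanish at the axis.

Our main result, Theorem 5.6, answers the question for the regular $n$-gon of inradius $1$ and all lines at distance $\lambda\le 1-C_0/n^2$ from its center.

- For odd $n$ the polygon behaves better than the circle. There are no exceptional starting points, however ties between nearest points are broken.
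- For even $n$ it can behave worse. Near each rational distance $1-2p/q$ there is, for large $n$, a region of lines with an attracting cycle of period $q$. We determine these regions exactly. Apart from them, only lines parallel to an edge admit non-convergent orbits.

For instance, for large even $n$ about two thirds of the lines through the center have an attracting cycle, and for large odd $n$ none has. Proposition 5.5 shows that a restriction of the form $\lambda\le1-C_0/n^2$ is necessary. One step of the proof uses compactness, so we do not obtain a numerical value for $C_0$.

Section 2 fixes notation, Section 3 lists the known results that we use, and Section 4 describes a single step of the iteration. The main results are in Section 5, followed by open problems in Section 6 and conclusions in Section 7. Two longer proofs are given in Appendices A and B.

## 2. Notation

Put $\alpha=\pi/n$ and $R=1/\cos\alpha$. Let $K\subset\mathbb R^2$ be a solid regular $n$-gon with center $\mathbf 0$, inradius $1$ and circumradius $R$, and let
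$$A=\partial K,\qquad B=\{(x,y): y=\lambda\},\qquad \lambda\ge0 .$$
For a point $\mathbf z=(x,y)$ we write $\eta=y-\lambda$. The *sector* of an edge is the closed cone with apex $\mathbf 0$ that it spans.

Let $\theta\in[0,\alpha]$ be the smallest angle between $(0,1)$ and the outer normal of an edge. The pair $(\lambda,\theta)$ determines the configuration up to reflection in the $y$-axis. We denote by $\mathbf v^+$ the highest vertex (the right one if there are two), and by $b$ its abscissa. Thus $|b|\le\tan\alpha$. If $0<\theta<\alpha$, no edge is horizontal. We then denote the lowest vertex by $\mathbf v^-$ and its abscissa by $b'$.

Except in Proposition 5.5 and Corollary 5.8, we assume that
$$0\le\lambda\le 1-C_0/n^2, \tag{1}$$
where $C_0$ is a sufficiently large absolute constant. In particular $n$ is large. Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero uniformly as $C_0\to\infty$. With $\varrho=\sqrt{1-\lambda^2}$ we have $\alpha=o(\varrho)$. The right point of $A\cap B$ is $\mathbf p^*=(x_*,\lambda)$, where $x_*=(1+o(1))\varrho$.

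## 3. Circles, Lines and Balanced Sequences

The following theorem is due to Benoist [Ben15] for $\lambda>0$ and to Borwein and Sims [BS11] for $\lambda=0$.

**Theorem 3.1.** *Let $0\le\lambda<1$. The Douglas–Rachford operator of the unit circle and $B$,*
$$\mathbf z\mapsto\big(x/\|\mathbf z\|,\; y+\lambda-y/\|\mathbf z\|\big),$$
*preserves the half-plane $x>0$, and all its orbits there converge to $(\varrho,\lambda)$.*

Consider next a line with normal $(\sin\phi,\cos\phi)$, where $0<\phi<\pi/2$, that meets $B$ at $\mathbf p$. The Douglas–Rachford operator of this line and $B$ is the counterclockwise rotation through $\phi$ about $\mathbf p$, followed by the contraction towards $\mathbf p$ with ratio $\cos\phi$. See [BBNPW14] or [GR17, Proposition 5.1].

We also use two classical facts on sequences of signs [Lot02]. A sequence is *balanced* if the numbers of plus signs in any two blocks of equal length differ by at most one.

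- (Morse–Hedlund.) A non-constant balanced sequence $(\sigma_k)$ of least period $q$ codes a rational rotation. That is, there are integers $j_0$ and $p$, with $0<p<q$ and $\gcd(p,q)=1$, such that $\sigma_k=-1$ exactly when $(j_0-kp)\bmod q<p$.
- (Fine–Wilf.) Two sequences of periods $q$ and $q'$ that agree at $q+q'$ consecutive places are identical.

## 4. The Douglas–Rachford Iteration

Let $P_A,P_B$ be the nearest point projections, and let $R_A=2P_A-I$ and $R_B=2P_B-I$. The Douglas–Rachford operator is $T_{A,B}=(I+R_BR_A)/2$. An *orbit* is any sequence with $\mathbf z_{k+1}\in T_{A,B}\mathbf z_k$. The operator has a closed graph, so pointwise limits of orbits are orbits. We call $B$ *good* if every orbit converges to a point of $A\cap B$, and *bad* otherwise.

A step $\mathbf z\mapsto\mathbf z^+$ is determined by a nearest point $\mathbf a=(a_1,a_2)\in P_A\mathbf z$. Write $\mathbf z=\mathbf a+d\,\mathbf u$, where $\mathbf u=(s,c)$ is an outer unit normal of $K$ at $\mathbf a$ and $d\ge-1$. If $\mathbf z$ is itself a vertex, we choose $\mathbf u$ vertical when possible. Then
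$$x^+=a_1=x-ds,\qquad \eta^+=dc=\eta+\lambda-a_2 . \tag{2}$$
The point $\mathbf z$ lies in the sector of an edge containing $\mathbf a$, and we say that the step *uses* this edge. Moreover,
$$\|\mathbf a-\mathbf u\|\le\tan\alpha,\qquad 1\le\langle \mathbf a,\mathbf u\rangle\le R. \tag{3}$$

A step is *inner* if $d\le0$, *outer* if $d>0$, and a *bottom step* if $a_2\le-1/2$. If $d<0$, then $\mathbf u$ is the normal of an edge $[\mathbf v,\mathbf w]$ and $\mathbf z\in\operatorname{conv}\{\mathbf 0,\mathbf v,\mathbf w\}$. In this case $\mathbf a$ has distance at least $|d|\tan\alpha$ from $\mathbf v$ and $\mathbf w$. Since the step is affine on this triangle,
$$(x^+,\eta^+)\in\operatorname{conv}\{(s,-c),\,(v_1,0),\,(w_1,0)\}. \tag{4}$$

**Lemma 4.1.** *Let $\lambda'=\max\{\tfrac12,\sqrt{\lambda^2+\tan^2\alpha}\}<1$. After finitely many steps, every orbit satisfies $d_k\le\lambda'$ and*
$$x_k^2+\eta_k^2\le1\qquad\text{or}\qquad-\tfrac12<\eta_k\le\lambda'. \tag{5}$$
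*From then on, every bottom step is inner and its nearest point is not a vertex. If a bottom step has $d=0$, then $\lambda=0$ and $\|\mathbf z\|=1$.*

*Proof.* We have $\mathbf z^+=(s,dc)+(a_1-s,\lambda)$, and $K$ contains the unit disc. Hence
$$d^+\le\|\mathbf z^+\|-1\le\max\{1,d\}+\lambda'-1 .$$
So eventually $d_k\le\lambda'$, and then $\|(x_k,\eta_k)\|\le1+\tan\alpha$ one step later.

An inner step with $|\eta^+|\ge\frac12$ has $|c|\ge\frac12$, so the three points in (4) lie in the unit disc. An outer step has $\eta^+\le\lambda'$. If it had $\eta^+\le-\frac12$, then $d\ge\frac12$ and $c\le-\frac12$, whence $\|\mathbf z\|\ge\frac32$ and $y<0$. But $y<0$ implies $\|\mathbf z\|\le\|(x,\eta)\|\le1+\tan\alpha$. This proves (5).

A bottom step with $d\ge0$ has $y\le-\frac12$. Then (5) gives $1\le\|\mathbf z\|\le\|(x,\eta)\|\le1$, and the remaining claims follow. ∎

From now on we discard an initial segment of each orbit, so that these conclusions hold at all times. An orbit is *right-sided* if $s_k\ge0$ for all large $k$, and *left-sided* if $s_k\le0$ for all large $k$. In either case it is *one-sided*.

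Suppose that $0<\theta<\alpha$ and $\max\{b,b'\}>0$. The vertices $\mathbf v^\pm$ divide $A$ into a left and a right arc, and
$$s\ge0\ \Longrightarrow\ x^+\ge\min\{b,b'\},\qquad s<0\ \Longrightarrow\ x<\max\{b,b'\}. \tag{6}$$
Indeed, in the first case $\mathbf a$ is on the right arc. In the second it is on the left arc. Then either the step is outer and $x<a_1$, or $\mathbf z\ne\mathbf v^\pm$ lies in the triangle spanned by $\mathbf 0$ and a left edge.

**Lemma 4.2.** *Suppose that $0<\theta<\alpha$ and $b>\max\{0,b'\}$. An orbit that meets the half-plane $x\ge b$ is right-sided.*

*Proof.* By (6), a step from this half-plane has $s\ge0$. If it is inner, then $x^+\ge x\ge b$. If it is outer, then $\mathbf a$ is on the right arc and $a_2>-\frac12$, so again $x^+\ge b$. ∎

## 5. Replacing the Circle by a Regular Polygon

We first show that one-sided orbits converge. We then determine the orbits that change sides infinitely often, which is where parity enters.

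### 5.1. Orbits That Stay on One Side

Let $y=H(x)$ be the upper boundary of $K$, and put $g(x)=\lambda-H(x)$. To the right of $b$ this function is increasing and convex. There we define
$$G=g/g',$$
taking the larger one-sided limit at the abscissa of a vertex, and the right limit at $b$.

If $F'=G$, then $F(x)+\frac12\eta^2$ is the Lyapunov candidate of [Ben15, DT17]. Over an edge whose line meets $B$ at $\mathbf p$, it equals $\frac12\|\mathbf z-\mathbf p\|^2$ plus a constant. It is therefore glued together from the local Lyapunov functions of [GR17].

For a given step write $g=\lambda-a_2$. By (2),
$$\tfrac12\eta^2-\tfrac12(\eta^+)^2=\tfrac12g^2-g\eta^+ . \tag{7}$$
We call the step *upper right* if $s\ge0$, $c>0$ and $x^+\ge b$. For such a step $g=g(x^+)$ and
$$g\,\eta^+\le G(x^+)\,(x-x^+). \tag{8}$$
To see this, note that $x-x^+=(s/c)\eta^+$. If $\mathbf a$ is not a vertex, then $s/c=g'(x^+)$ and equality holds. If $\mathbf a$ is a vertex, then $\eta^+\ge0$ and $s/c$ lies between the one-sided derivatives of $g$, so (8) follows from our convention for $G$.

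The next lemma says that a passage from the top to the bottom of the polygon moves the orbit to the right.

**Lemma 5.1.** *Let $j<N$. Suppose that steps $j,\dots,N-1$ are upper right, that step $N$ is a bottom step, and that $x_N\le\varrho/2$. Then $x_j<x_N$.*

*Proof.* Put $X=x_N$ and suppose that $x_j\ge X$. Taking the largest such $j<N$, we have $x_{j+1},\dots,x_N\in[b,X]$. Note that $H(X)\ge\sqrt{1-\varrho^2/4}\ge\lambda'$, so $f=H(X)-\lambda$ is positive.

On $[b,X]$ the function $G$ is negative and increasing. Its primitive $F$, continued as a constant beyond $X$, is thus convex. By (7) and (8), step $k$ decreases $F+\frac12\eta^2$ by at least
$$\tfrac12g(x_{k+1})^2\ge\tfrac12f\,(\eta_k-\eta_{k+1})>0 .$$
Since $F(x_j)=F(x_N)$, summation gives $\eta_j+\eta_N\ge f$, that is, $\eta_j+y_N\ge H(X)$.

On the other hand, (5) and $x_j\ge X$ give $\eta_j\le\min\{1,H(X)\}$. Also $y_N\le0$, with equality only if $\mathbf z_N=\mathbf 0$. Hence $X=0$ and $H(0)\le1$. The top edge is then horizontal, so $b>0=X$, a contradiction. ∎

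**Proposition 5.2.** *Unless $n$ is even and $\theta=0$, every right-sided orbit converges to $\mathbf p^*$.*

The proof is in Appendix A. Its main difficulty is that $G$ jumps downwards at the vertices below $B$.

### 5.2. An Odd Number of Sides

**Proposition 5.3.** *If $n$ is odd and $0<\theta<\alpha$, then every orbit is one-sided.*

*Proof.* After a reflection, the top edge has normal $(-\sin\theta,\cos\theta)$. Since $n$ is odd, $\mathbf v^-$ is opposite to this edge. Thus
$$b=R\sin(\alpha-\theta)>0,\qquad b'=R\sin\theta>0 ,$$
and both extreme vertices are on the same side of the axis. Let $E_l^\pm$ and $E_r^\pm$ be the edges to the left and right of $\mathbf v^\pm$.

In an orbit that is not one-sided, some step with $s\ge0$ is followed by a step with $s<0$. Number these steps $-1$ and $0$. By (6), $\min\{b,b'\}\le x_0<\max\{b,b'\}$. In particular $b\ne b'$.

*The case $b<b'$.* Step $-1$ has its nearest point on $E_r^+$. Step $0$ uses $E_l^-$, because all other steps with $s<0$ start in $x<b$. So $y_0<0$ and $\ell(\mathbf z_0)\le0$, where $\ell(x,y)=x\cos\theta+y\sin\theta$.

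As $\eta_0<0$, step $-1$ has $d<0$. By (4), $\mathbf z_0$ is a convex combination of two points of $B$ with positive abscissa and the point $(\sin(2\alpha-\theta),\lambda-\cos(2\alpha-\theta))$. The functional $\ell$ is positive at the first two points. At the third it equals $\sin(2\alpha-2\theta)+\lambda\sin\theta>0$. This is a contradiction.

*The case $b'<b$.* By Lemma 4.2, $x_k<b$ for all $k$. A step from a point with $x>b'$ therefore uses $E_l^+$ or $E_r^-$. Indeed, the other right edges would give $x^+\ge b$, and a step using $E_l^-$ is inner, so it starts in $x\le b'$.

Step $-1$ uses $E_r^-$, so it is inner. Its nearest point has distance at least $|d|\tan\alpha$ from $\mathbf v^-$, and $\eta_0=|d|\cos(\alpha+\theta)$. Together with (2) this yields
$$x_0\ge\max\{b',x_{-1}\}+\eta_0\tan\alpha . \tag{9}$$
Since $x_0>b'$ and $y_0\ge0$, step $0$ uses $E_l^+$. Therefore
$$x_0\le y_0\tan(\alpha-\theta)\le(\lambda+\eta_0)(\tan\alpha-b'),\qquad x_0<b\le\tan\alpha-b'\cos\alpha .$$
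Put $\nu=b'/\tan\alpha>0$. Comparing these bounds with (9), we find
$$\nu\,(1+\lambda+\eta_0)\le\lambda,\qquad \nu\,(1+\cos\alpha)\le1-\eta_0 . \tag{10}$$
In particular $\lambda>0$.

By (2) and $\eta_{-1}\ge-1$ we have $\eta_0\ge\lambda-1+\sqrt{1-x_0^2}\ge\lambda-x_0^2$. With $x_0\le(\lambda+\eta_0)\tan\alpha$ this gives
$$\eta_0\ge\lambda-4\lambda^2\tan^2\alpha .$$
Hence (10) implies
$$\nu(1+\lambda)\le\lambda-\big(\tfrac13-o(1)\big)\lambda^2,\qquad \nu\le\big(\tfrac12+o(1)\big)(1-\lambda).$$

Suppose that steps $0,\dots,N-1$ use $E_l^+$ and start in $x>b'$. Each lowers $\eta$ by at least $f=(1-o(1))(1-\lambda)$. Each also satisfies $x_{k+1}-x_k=\eta_{k+1}\tan\theta$, where $\tan\theta\le b'$. We have $\eta_k\ge-\lambda$ for $0\le k<N$, and $\eta_N\ge-1$. Summing the negative values of $\eta_k$, we get
$$\frac{x_0-x_N}{\tan\alpha}\le\nu\Big(1+\lambda+\frac{\lambda^2}{2f}\Big)\le\lambda-\big(\tfrac13-\tfrac14-o(1)\big)\lambda^2\le\eta_0-\frac{\lambda^2}{20}.$$
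By (9),
$$x_N\ge\max\{b',x_{-1}\}+\tfrac1{20}\lambda^2\tan\alpha .$$

So step $N$ again uses $E_l^+$ or $E_r^-$. Since $\eta$ cannot decrease forever, the orbit returns to $E_r^-$, and its abscissa has then increased by a fixed positive amount. The argument from (9) onwards applies at each return. Thus $x_k$ is unbounded, which is absurd. ∎

### 5.3. An Even Number of Sides

Let $n$ be even and $0<\theta<\alpha$. After a reflection, the top edge $E$ has normal $(\sin\theta,\cos\theta)$. The bottom edge is $-E$. We use the complex coordinate $Z=y+ix$ and put
$$L=e^{-i\theta}\cos\theta,\qquad \mathcal C=\{Z:|\arg Z-\theta|\le\alpha\}\cup\{0\}.$$
The sectors of $\pm E$ are $\pm\mathcal C$. By (2), a step with normal $\sigma(\sin\theta,\cos\theta)$, where $\sigma=\pm1$, reads
$$Z^+=LZ+\lambda-\sigma e^{-i\theta}. \tag{11}$$

For a reduced fraction $p/q\in\,]0,1[$, set $\tau_j=-1$ if $j\bmod q<p$, and $\tau_j=1$ otherwise. Define
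$$W_j=\frac{\lambda}{1-L}-\frac{e^{-i\theta}}{1-L^q}\sum_{k=1}^{q}L^{k-1}\tau_{j+kp},\qquad j\in\mathbb Z/q\mathbb Z. \tag{12}$$
This is the unique solution of $W_{j-p}=LW_j+\lambda-\tau_je^{-i\theta}$. We call $p/q$ *admissible* if $(q+1)\theta\le2\alpha$, and then put
$$I_{p/q}(\theta)=\{\lambda\in\mathbb R:\ W_p\in\mathcal C\ \text{ and }\ -W_{p-1}\in\mathcal C\}.$$
This set is defined by four linear inequalities in $\lambda$. It is a closed interval, possibly empty.

**Proposition 5.4.** *Let $n$ be even and $0<\theta<\alpha$.*

1. *An orbit that is not one-sided converges to the cycle (12) of an admissible fraction with $\lambda\in I_{p/q}(\theta)$.*
2. *There is at most one such fraction. If there is one, then (12) is a periodic orbit of $T_{A,B}$ of period $q$. It is attracting when $\lambda$ is an interior point of $I_{p/q}(\theta)$.*
3. *For each admissible fraction, $I_{1-p/q}(\theta)=-I_{p/q}(\theta)$, and $I_{p/q}(\theta)$ lies within $\alpha\theta$ of $(1-2p/q)\cos\theta$. Its length satisfies*
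$$|I_{p/q}(\theta)|\le\frac{3\alpha\theta}{q},\qquad |I_{p/q}(\theta)|=\frac{\theta}{q}\big(2\alpha-(q+1)\theta\big)+o(\alpha\theta).$$

The proof is in Appendix B. Rotation codings also appear in [BDL18], and locking onto rational rotations is familiar for piecewise affine contractions of an interval; see, e.g., [FC91]. Here the dynamics are two-dimensional, so the ordering of orbits has to be proved, and aperiodic orbits have to be excluded for every $\theta>0$.

### 5.4. Lines That Almost Contain an Edge

Outside the range (1) there is a second way to fail, which occurs for both parities.

**Proposition 5.5.** *There is an absolute constant $\kappa>0$ such that the following holds for all large $n$. Let $0<\theta\le\kappa\alpha$. If $B$ crosses the top edge at a horizontal distance $h\in\,]0,\alpha/10]$ from its lower endpoint, then $B$ is bad.*

Such a line has $\lambda=R\cos(\alpha+\theta)+h\tan\theta\le1-\alpha\theta/2$. Taking $\theta=\kappa\alpha$ shows that the order $n^{-2}$ in (1) cannot be improved.

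*Proof.* We may assume that $\alpha\le\kappa$ and that the top edge $E$ has normal $(\sin\theta,\cos\theta)$. Let $\mathbf v$ be its right endpoint and $E'$ the next edge, whose normal has angle $\theta'=\theta+2\alpha$. Translate and rescale so that $E\cap B=\{\mathbf 0\}$ and $\mathbf v=(1,-\tan\theta)$. The line through $E'$ meets $B$ at $\mathbf p'=(1-t,0)$, where $t=\tan\theta/\tan\theta'=O(\kappa)$.

In the disc of radius $2$ there are three kinds of steps. The first two are the contracting rotations of Section 3, about $\mathbf 0$ for $E$ and about $\mathbf p'$ for $E'$. The third is $(x,\eta)\mapsto(1,\eta+\tan\theta)$, on the normal cone at $\mathbf v$. Inside the polygon, the first two kinds are separated by the angle bisector at $\mathbf v$, on which $x=1-\alpha|\eta|+O(\kappa\alpha)$.

Call $\mathbf z=(x,-D)$ an *entry point of depth $D$* if it lies within $2\theta$ of the bisector and its step uses $E'$. Start at such a point with $D\in[\frac15,\frac12]$. Then
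$$\|\mathbf z-\mathbf p'\|^2=D^2+t^2+O(\kappa\alpha).$$

The orbit makes $(\pi+O(\kappa))/\theta'$ rotations about $\mathbf p'$, which multiply this quantity by $1-2\pi\alpha+O(\kappa\alpha)$. At most one step at $\mathbf v$ follows, changing it by $O(\kappa\alpha)$. The resulting point $\mathbf z'$ projects orthogonally to $E$ and has abscissa in $[1,1+O(\theta)]$. Hence
$$\|\mathbf z'\|^2=1+(1-2\pi\alpha)D^2+O(\kappa\alpha).$$

At most $2\pi/\theta$ rotations about $\mathbf 0$ follow. They change the squared norm by $O(\theta)$ and end at an entry point of some depth $D'$ close to $D$. Its squared norm is $1-2\alpha D'+D'^2+O(\kappa\alpha)$. Consequently
$$D'=D+\alpha(1-\pi D)+O(\kappa\alpha).$$
For small $\kappa$ this again lies in $[\frac15,\frac12]$. The orbit therefore winds around $\mathbf 0$ forever and does not converge. ∎

### 5.5. The Classification

**Theorem 5.6.** *There is an absolute constant $C_0$ with the following property. Let $A$ be the boundary of a regular $n$-gon of inradius $1$, and let $B$ be a line at distance $\lambda\le1-C_0/n^2$ from its center.*

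1. *If $n$ is odd, then every Douglas–Rachford orbit converges to a point of $A\cap B$.*
2. *If $n$ is even, then $B$ is bad if and only if $\theta=0$, or $\lambda\in I_{p/q}(\theta)$ for a reduced fraction $p/q\in\,]0,1[$ with $0<(q+1)\theta\le2\pi/n$. In the latter case the fraction is unique, and every orbit converges either to a point of $A\cap B$ or to the cycle (12).*

*In all cases, convergence to a point of $A\cap B$ is linear.*

*Proof.* For $0<\theta<\alpha$, combine Proposition 5.2 and its mirror image with Proposition 5.3 or 5.4. If $n$ is even and $\theta=0$, the $y$-axis contains an orbit, so $B$ is bad.

In the remaining cases $A$ is symmetric about the $y$-axis and Proposition 5.2 applies. Given an orbit, reflect each step with $x<0$, and each step with $x=0$ and $s<0$. This shows that $(|x_k|,y_k)$ is a right-sided orbit, so it converges to $\mathbf p^*$. By (2), the sign of $x_k$ is then eventually constant. Hence $B$ is good. This agrees with part 2, since no fraction satisfies $(q+1)\theta\le2\alpha$ when $\theta=\alpha$.

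Finally, sufficiently close to $\mathbf p^*$ we have $\mathbf a-\mathbf p^*\perp\mathbf u$, even if $\mathbf p^*$ is a vertex. So $\|\mathbf z^+-\mathbf p^*\|=|c|\,\|\mathbf z-\mathbf p^*\|$, and $|c|$ is bounded away from $1$ by (3). The left intersection point is treated in the same way. ∎

**Corollary 5.7.** *Let $n$ be large and let $B$ pass through the center. If $n$ is odd, then $B$ is good. If $n$ is even, then $B$ is bad exactly when*
$$\theta+\arctan\big(\tfrac12\tan\theta\big)\le\pi/n .$$
*Along even $n$, the proportion of bad directions tends to $2/3$.*

*Proof.* The case $\theta=0$ is clear. An admissible fraction other than $1/2$ has $|1-2p/q|\ge1/q>\theta/(2\alpha)$. By Proposition 5.4(3) its interval does not contain $0$. For $p/q=1/2$ and $\lambda=0$, formula (12) gives $W_1=-W_0=1/(2\cos\theta+i\sin\theta)$. This point lies in $\mathcal C$ exactly under the stated condition. ∎

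**Corollary 5.8.** *Choose a line meeting $K$ at random, according to the motion-invariant measure. For large $n$, the probability that it is bad lies between two positive constant multiples of $n^{-2}$. The probability that it is bad and satisfies (1) is zero for odd $n$. Along even $n$ it is asymptotic to*
$$\frac{2\pi^2}{3n^2}\sum_{q=2}^{\infty}\frac{\varphi(q)}{q(q+1)^2},$$
*where $\varphi$ is Euler's totient function.*

*Proof.* The pair $(\theta,\lambda)$ is uniformly distributed on the region $0\le\theta\le\alpha$, $0\le\lambda\le R\cos(\alpha-\theta)$, which has area $\tan\alpha$. The lines violating (1) have probability $O(C_0/n^2)$. Those of Proposition 5.5 have probability at least a constant times $n^{-2}$.

For even $n$ we use Proposition 5.4(3). A fixed fraction contributes an area asymptotic to
$$\int_0^{2\alpha/(q+1)}\frac\theta q\big(2\alpha-(q+1)\theta\big)\,d\theta=\frac{4\alpha^3}{3q(q+1)^2},$$
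and every fraction contributes at most $6\alpha^3/q^3$. We may thus sum over all fractions by dominated convergence. By symmetry, half of the total lies in $\lambda\ge0$. Division by $\tan\alpha$ gives the formula. ∎

**Remark 5.9.** The order of the reflections does not matter, because $T_{B,A}=R_BT_{A,B}R_B$; see [BM16, GR17].

## 6. Perspectives and Open Problems

Theorem 5.6 says nothing about polygons with few sides. An explicit value of $C_0$ would be useful, as would a complete classification for the triangle, the square and the pentagon. In the layer $\lambda>1-C_0/n^2$ we have only a sufficient condition for failure. A classification there should determine the leading constant of the total probability in Corollary 5.8.

The even case depends on the presence of parallel opposite edges. For an irregular polygon circumscribed about the circle, one may ask how close to parallel the top and bottom edges must be for cycles to appear. The same question arises for polytopes approximating a sphere.

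## 7. Conclusions

Benoist's theorem does not pass unchanged to regular polygons, however fine the approximation. For lines outside a boundary layer of width of order $n^{-2}$, an odd number of sides removes all exceptional starting points. An even number of sides produces attracting cycles for an explicitly described set of lines. An approach to smooth curves through polygons, as proposed in [GR17], therefore depends on which polygons are chosen.

## Appendix A. Proof of Proposition 5.2

We may assume that $s_k\ge0$ for all $k$.

### Leaving the Axis

We claim that $x_k>\varrho/2$ infinitely often. Suppose not. Then eventually every nearest point has $|a_1|\le\varrho/2$, and so $|a_2|\ge\sqrt{1-\varrho^2/4}>\lambda$. Each step is thus a bottom step, which raises $y$ by a definite amount, or a *top step*, which lowers $y$ by a definite amount. Both kinds occur infinitely often.

Bottom steps do not decrease $x$. A top step ends in $x\ge b$, unless it uses a horizontal edge and leaves $x$ unchanged. Hence one of the following holds:

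- eventually $x_k\ge b$;
- the top edge is horizontal and $x_k$ is eventually non-decreasing.

In both cases the abscissae at which bottom steps start are eventually non-decreasing; in the first case this follows from Lemma 5.1. So they converge. A pointwise limit of shifts of the orbit is then a right-sided orbit in $|x|\le\varrho/2$ whose bottom steps all start at the same abscissa.

In the first case this contradicts the strict inequality of Lemma 5.1. In the second case $x$ is constant along the limit orbit. By hypothesis there is no horizontal bottom edge, so the bottom steps have $d=0$. Lemma 4.1 gives $\lambda=0$ and $\|\mathbf z\|=1$, and the next point is $(x,0)$. This point can start a top or bottom step only if $x=0$. But then $(0,-1)\in A$, so the bottom edge is horizontal after all. The claim is proved.

Suppose now that the proposition fails for every $C_0$. We obtain a sequence of counterexamples with $\alpha/\varrho\to0$ and $\lambda\to\lambda_\infty\in[0,1]$. In the rest of this appendix, $o(1)$ refers to this sequence.

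### The Case $\lambda_\infty<1$

Let $\mathbf p_\infty=(\sqrt{1-\lambda_\infty^2},\lambda_\infty)$. If $\|\mathbf z-\mathbf p^*\|\le\delta$, then $\|\mathbf a-\mathbf p^*\|\le2\delta$. Up to angles $O(\delta)+o(1)$, the normal $\mathbf u$ is parallel to $\mathbf p_\infty$ and the chord $\mathbf a-\mathbf p^*$ is perpendicular to it. We have
$$\mathbf z-\mathbf p^*=(\mathbf a-\mathbf p^*)+d\mathbf u,\qquad \mathbf z^+-\mathbf p^*=(a_1-x_*,\,dc).$$
Therefore $\|\mathbf z^+-\mathbf p^*\|\le(\lambda_\infty+O(\delta)+o(1))\|\mathbf z-\mathbf p^*\|$. So a disc of fixed radius $\delta$ about $\mathbf p^*$ is attracted to $\mathbf p^*$.

Start each counterexample at a point with $x>\varrho/2$ that satisfies (5). Along a subsequence, these points converge to a point with $x>0$. For $\mathbf z\neq\mathbf 0$ we have $\mathbf a=\mathbf z/\|\mathbf z\|+O(\alpha)$. Hence any fixed number of iterates converge to the corresponding iterates for the circle. By Theorem 3.1, the counterexamples eventually enter the attracted disc. This is a contradiction.

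### The Case $\lambda_\infty=1$: A Corrected Lyapunov Function

Now $\varrho\to0$. Choose the abscissa $\bar x=(1+o(1))\sqrt\varrho$ of an upper vertex, and put $Q(x)=\frac12(x|x|-x_*^2)$. On $[b,\bar x]$ we have
$$g'(x)=x+O(\alpha+|x|^3),\qquad g(x)=(1+o(1))\,Q(x). \tag{13}$$
Also $g(\bar x)=\frac12\bar x^2+O(\varrho^2)$, so $G(\bar x)=\frac12\bar x+o(\varrho)$. Define $F\ge0$ by $F(x_*)=0$ and
$$F'(x)=\begin{cases}G(x),& b\le x\le\bar x,\\ G(\bar x)+\tfrac12(x-\bar x),& x>\bar x.\end{cases}$$

The downward jumps of $F'$ occur at the abscissae $\xi\in\,]x_*,\bar x[$ of upper vertices. They have size $J_\xi=(2+o(1))\,\alpha g(\xi)/\xi^2$. Let $\xi'$ be the larger of $x_*$ and the abscissa of the preceding vertex. By (13),
$$g(\xi)\le(1+o(1))\min\{\xi^2/2,\ \xi(\xi-x_*)\}.$$
The edges here have width $(2+o(1))\alpha$, and $\alpha=o(\xi)$. Hence $J_\xi\le\mu(\xi-\xi')$ for a number $\mu=\frac12+o(1)$, which we take to be at least $\frac12$.

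Let $\chi$ be the sawtooth function that rises linearly from $0$ to $J_\xi$ on each interval $]\xi',\xi]$ and vanishes elsewhere. Then $0\le\chi\le2\alpha$, and
$$\mu x-\chi(x)\quad\text{and}\quad F'(x)-\chi(x)-(1-\mu)x\quad\text{are non-decreasing.} \tag{14}$$
Our Lyapunov function is
$$U(\mathbf z)=F(x)+\tfrac12\eta^2+\tfrac1{20}\,\eta\,Q(x)-\tfrac{21}{20}\,\eta\,x\,\chi(x).$$
The third term is a cross term of the kind commonly used for damped oscillators. The fourth compensates for the jumps of $F'$.

**Lemma A.1.** *There is an absolute constant $c_1>0$ such that, far enough along the sequence, every step with $x\ge b$, $s\ge0$ and $c\ge-\frac1{20}$ satisfies $x^+\ge b$ and*
$$U(\mathbf z)-U(\mathbf z^+)\ge c_1\|\mathbf z^+-\mathbf z\|^2 .$$

*Proof.* The inequality $x^+\ge b$ follows from the position of $\mathbf a$, or from $x^+=x$ on a horizontal edge. Put $\Delta=x-x^+$ and $g=\lambda-a_2=\eta^+-\eta$, so that $\|\mathbf z^+-\mathbf z\|^2=\Delta^2+g^2$. By (7) and (14),
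$$U(\mathbf z)-U(\mathbf z^+)\ge\tfrac{1-\mu}2\Delta^2+\tfrac12g^2+M+\tfrac1{20}Y+S, \tag{15}$$
where
$$M=F'(x^+)\Delta-g\eta^+,\qquad Y=\eta^+\big(Q(x)-Q(x^+)\big)-gQ(x),$$
$$S=\int_{x^+}^{x}\chi-\chi(x^+)\Delta-\tfrac{21}{20}\big(\eta x\chi(x)-\eta^+x^+\chi(x^+)\big).$$

*The term $M$.* If $x^+\le\bar x$, then $M\ge0$ by (8). If $x^+>\bar x$, then (3) gives
$$F'(x^+)=\tfrac s2+o(\varrho),\qquad g=1-c+O(\alpha s+\varrho^2),\qquad 1-c\ge\tfrac{s^2}2\ge\tfrac\varrho3 .$$
Since $\eta^+=\Delta c/s$, it follows that
$$M=\Big(\frac{1-c}{2s}+o(1)\Big)g\Delta,\qquad\text{where }\ \frac{1-c}{2s}\le0.53 .$$

*The term $Y$.* By (13) and the preceding estimates, $|Q(x^+)|\le(1+o(1))|g|$. Hence
$$|gQ(x)|\le(1+o(1))g^2+\max\{|x|,|x^+|\}\,|g\Delta| .$$
The term $\eta^+(Q(x)-Q(x^+))$ is non-negative if $c\ge0$, and is at least $-0.06\Delta^2$ otherwise.

*The term $S$.* It vanishes unless the interval between $x$ and $x^+$ meets the support of $\chi$. If it does, then $x_*\le\max\{x,x^+\}\le2s+\tan\alpha$. So $s\ge\varrho/3$ and $x^+=(1+o(1))s$. Write
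$$\eta x\chi(x)=\eta^+x^+\chi(x)+\eta^+\Delta\chi(x)-gx\chi(x).$$
The middle term is $O(\alpha\Delta^2/s)=o(\Delta^2)$. The quantity $gx\chi(x)$ is non-negative if $g\ge0$. If $g<0$, then $\chi(x^+)=0$ and $\chi(x)\le\mu|\Delta|$, so it is $o(|g\Delta|)$. Thus $S\ge S_0-o(\Delta^2+g^2)$, where
$$S_0=\int_{x^+}^{x}\chi-\chi(x^+)\Delta-\gamma\Delta\big(\chi(x)-\chi(x^+)\big),\qquad\gamma=\frac{21}{20}\cdot\frac{c\,x^+}{s}.$$
If $|\Delta|\ge\sqrt{\alpha\varrho}$, then $S_0=O(\alpha|\Delta|)=o(\Delta^2)$.

Consequently, if the interval misses the support of $\chi$ or if $|\Delta|\ge\sqrt{\alpha\varrho}$, the right side of (15) is at least
$$0.24\,\Delta^2-0.6\,|g\Delta|+0.44\,g^2 .$$
This form is positive definite.

In the remaining case $x/x^+\to1$, $x^+\to0$ and $c\to1$. So $\gamma\to\frac{21}{20}$, and
$$M\ge-o(|g\Delta|),\qquad Y\ge(1-o(1))\Delta^2-(1+o(1))g^2 .$$
The function $\psi(x)=\mu x-\chi(x)$ is non-decreasing, so $\int_{x^+}^x\psi-\psi(x^+)\Delta\le\Delta(\psi(x)-\psi(x^+))$. Since $\gamma\ge1$, substituting $\chi=\mu x-\psi$ gives $S_0\ge-(\gamma-\frac12)\mu\Delta^2$. The right side of (15) is therefore at least
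$$\big(\tfrac14+\tfrac1{20}-\tfrac{11}{40}-o(1)\big)\Delta^2+\big(\tfrac9{20}-o(1)\big)g^2 .$$
The first coefficient tends to $\frac1{40}$, which completes the proof. ∎

### Completing the Case $\lambda_\infty=1$

Take an iterate with $x>\varrho/2$. The step that produced it has $|d|\le1$ and $s=(1+o(1))x$, so $\eta^2\le1-(1-o(1))x^2$. By (13), $F(x)\le(\frac14+o(1))x^2+O(\varrho^2)$. The last two terms of $U$ contribute at most $(\frac1{40}+o(1))x^2+O(\varrho^2)$. Hence
$$U\le\tfrac12+O(\varrho^2) \tag{16}$$
at this iterate.

Consider, on the other hand, an iterate with $x\ge b$ whose step has $c<-\frac1{20}$. Its sector forces $y\le-\|\mathbf z\|/30$, while $y\ge\lambda-1$. So $\|\mathbf z\|=O(\varrho^2)$ and $\eta^2\ge\lambda^2=1-\varrho^2$. By (13), $F(x)$ is at least a positive constant times
$$\varrho^2\int_{|x|}^{\varrho/2}\frac{d\xi}{\xi+\alpha},$$
and this integral tends to infinity. Such an iterate violates (16).

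By induction, Lemma A.1 applies to every step after the iterate chosen in (16). Since $U$ is bounded below on the orbit, $\mathbf z_{k+1}-\mathbf z_k\to0$. By (2), the nearest points approach $B$, and so they converge to $\mathbf p^*$. Then $s_k$ is bounded away from zero, and $d_ks_k\to0$ gives $d_k\to0$. Thus $\mathbf z_k\to\mathbf p^*$. This contradiction proves the proposition. ∎

## Appendix B. Proof of Proposition 5.4

### Reduction to Two Parallel Edges

Here $b=-R\sin(\alpha-\theta)<0$ and $b'=-b$. Consider an orbit that is not one-sided. By the mirror image of Lemma 4.2, $x_k>b$ for all $k$. Each of its infinitely many steps with $s<0$ therefore uses $-E$.

Let step $N$ use $-E$. It is inner, so $x_N\le b'$. Any step that ends in $b<x\le b'$ has its nearest point in the relative interior of $E$ or of $-E$. If steps $j,\dots,N-1$ use $E$ in this way, Lemma 5.1 gives $x_j<x_N\le b'$. So step $j-1$ again uses $\pm E$.

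By backward induction, the orbit satisfies (11) with signs $\sigma_k$ such that $\sigma_kZ_k\in\mathcal C$, and its nearest points lie on $\sigma_kE$. We call such an orbit *central*. A central orbit has $|x_k|\le2\alpha$ and uses both signs infinitely often.

### Comparing Two Central Orbits

Let $\mathcal D$ be the closed convex cone $-4\alpha\le\arg Z\le\pi/2$. After its first inner step, a central orbit satisfies
$$e^{-i\theta}\pm(Z_k-\lambda)\in\mathcal D. \tag{17}$$
For an inner step this is checked at the vertices in (4), where $Z-\lambda$ equals $\pm e^{-i\theta}$, or $i\xi$ with $|\xi|\le2\alpha$. An outer step uses $E$ and decreases both $x$ and $y$, so it preserves (17) with the minus sign. It also ends with $\eta\ge0$, which gives (17) with the plus sign. We may thus assume (17) at all times.

For two central orbits put $\delta_k=Z_k-Z_k'$. A time with $\sigma_k\ne\sigma_k'$ is a *disagreement*, and its *sign* is $\sigma_k$. At such a time $\sigma_k\delta_k\in\mathcal C$. Let $\Lambda(Z)=\operatorname{Im}(e^{5i\alpha}Z)$.

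**Lemma B.1.** *If $k$ is a disagreement, then $\delta_{k+1}\ne0$. If the next disagreement $k'$ satisfies $(k'-k-1)\theta\le\pi/2$, then it has the opposite sign, and*
$$\sum_{m=k+1}^{k'}\sigma_{k'}\Lambda(\delta_m)\ge\frac\theta3\,(k'-k).$$

*Proof.* By symmetry we may assume $\sigma_k=1$. Since $1-L=ie^{-i\theta}\sin\theta$, we have
$$-\delta_{k+1}=L\,(2e^{-i\theta}-\delta_k)+2i\,e^{-2i\theta}\sin\theta .$$
By (17), $2e^{-i\theta}-\delta_k\in\mathcal D$. Hence $\Lambda(-\delta_{k+1})\ge\theta$, and $\phi=\arg(-\delta_{k+1})$ lies in $[-5\alpha,\pi/2]$.

Put $j=k'-k-1$. Then $-\delta_{k'}=L^j(-\delta_{k+1})$ has argument $\phi-j\theta\in[-\pi/2-5\alpha,\pi/2]$. It cannot lie in $-\mathcal C$, so it lies in $\mathcal C$. Thus $\sigma_{k'}=-1$ and $\phi-j\theta\ge-\alpha$.

For $0\le m\le j$, the angles $\phi+5\alpha-m\theta$ lie in $[0,\pi]$. By concavity, the average of their sines is at least $\frac12\sin(\phi+5\alpha)$. Since $\cos^j\theta=1-O(\theta)$, the estimate follows. ∎

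### Central Orbits Are Asymptotically Periodic

Fix a central orbit. Choose a sequence of time horizons along which the frequency of the sign $+1$ converges, say to $\omega$. By Dirichlet's approximation theorem there is an integer $P$ with
$$1\le P\le44\alpha/\theta,\qquad \operatorname{dist}(P\omega,\mathbb Z)<\theta/(43\alpha). \tag{18}$$
We compare the orbit with its shift, so that $\delta_k=Z_{k+P}-Z_k$.

We claim that there are arbitrarily late blocks of $N=\lfloor\pi/(2\theta)\rfloor$ consecutive times without a disagreement. Suppose not. Then Lemma B.1 applies to all late pairs of consecutive disagreements.

Let $\nu_k$ be the sign of the first disagreement at or after time $k$. The number of plus signs among $\sigma_k,\dots,\sigma_{k+P-1}$ changes only at disagreements, and it does so alternately by $+1$ and $-1$. So it equals a fixed integer $m$ when $\nu_k=1$, and $m+1$ when $\nu_k=-1$. The frequency of $\nu_k=-1$ is therefore $\rho=P\omega-m$.

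The sums $\sum\Lambda(\delta_k)$ telescope, so they are bounded. Also $|\Lambda(\delta_k)|\le14\alpha$, because $|x_k|\le2\alpha$ and $|\eta_k|\le1$. Averaging the estimate of Lemma B.1 over the blocks of either sign gives
$$\tfrac\theta3(1-\rho)\le14\alpha\rho,\qquad\tfrac\theta3\rho\le14\alpha(1-\rho).$$
Hence $\min\{\rho,1-\rho\}\ge\theta/(43\alpha)$, contrary to (18). The claim is proved.

If $\delta_k=0$ for arbitrarily large $k$, then Lemma B.1, applied backwards in time, shows that the orbit is periodic. Otherwise take a late block as in the claim, renumbered $0,\dots,N-1$, with $\delta_0\ne0$. Let $\hat Z_k$ be the $P$-periodic solution of (11) for the periodic continuation of $\sigma_0,\dots,\sigma_{P-1}$. Then
$$Z_k=\hat Z_k+L^kD\qquad(0\le k\le N),\qquad\text{with } D\ne0 .$$

Fix $j\in\{0,\dots,P-1\}$. The points $Z_k$ with $0\le k<N$ and $k\equiv j \pmod P$ lie in $\sigma_j\mathcal C$. They approximate a quarter circle with center $\hat Z_j$ and radius $|D|$ to within $O(\alpha|D|)$. A quarter circle of radius $1$ has width at least $1-1/\sqrt2>1/4$ in every direction. Measuring across the axis of $\mathcal C$, we get
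$$\tfrac14|D|\le2\alpha\big(|\hat Z_j|+|D|\big),\qquad\text{so}\qquad|D|\le9\alpha|\hat Z_j| .$$

The closed disc of radius $|D|$ about $\hat Z_j$ thus avoids $0$ and subtends an angle $O(\alpha)$. It meets $\sigma_j\mathcal C$, so it misses $-\sigma_j\mathcal C$. By induction, the signs remain periodic forever and $Z_k-\hat Z_k\to0$.

In either case the orbit converges to a periodic central orbit, whose least period $q$ satisfies $q\theta\le44\alpha$.

### Identifying the Cycle

Compare this cycle with its shift by any number $m$ of steps. If there are disagreements, they recur with gaps of at most $q$, so their signs alternate by Lemma B.1. The number of plus signs in a block of length $m$ therefore takes at most two consecutive values. The sign sequence is thus balanced. By the theorem of Morse and Hedlund, the cycle is (12) for some reduced fraction $p/q$.

Two distinct central cycles with periods $q,q'\le44\alpha/\theta$ disagree with gaps of at most $q+q'$, by the theorem of Fine and Wilf. The disagreements again alternate in sign, so both cycles have the same frequency of minus signs. This proves the uniqueness of $p/q$.

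It remains to decide when (12) is a central orbit, given that $q\theta\le44\alpha$. Put $\Gamma_k=W_{-kp}-W_{-kp-1}$. The recursion for $W_j$ gives
$$\Gamma_{k+1}=L\Gamma_k\quad(1\le k\le q-2),\qquad\Gamma_q=L\Gamma_{q-1}-2e^{-i\theta}.$$
Since $\Gamma_1+\dots+\Gamma_q=0$, we obtain
$$\Gamma_k=\frac{2e^{-i\theta}L^{k-1}}{1+L+\dots+L^{q-1}},\qquad1\le k\le q-1. \tag{19}$$
These are the differences $W_j-W_{j-1}$, $1\le j\le q-1$, in some order, and $\Gamma_{q-1}=W_p-W_{p-1}$.

Pairing the terms $L^m$ and $L^{q-1-m}$ shows that the denominator in (19) has argument $-(q-1)\theta/2+\varepsilon$, where $0\le\varepsilon=O(q^2\theta^3)=o(\theta)$. Hence
$$|\Gamma_k|=\frac{2+o(1)}q,\qquad\arg\Gamma_k-\theta=\Big(\frac{q-3}2-k\Big)\theta-\varepsilon. \tag{20}$$
The modulus of this angle is largest for $k=q-1$, where it equals $(q+1)\theta/2+\varepsilon$.

If (12) is a central orbit, then $W_p$ and $-W_{p-1}$ lie in $\mathcal C$, and so does their sum $\Gamma_{q-1}$. Thus $(q+1)\theta\le2\alpha$ and $\lambda\in I_{p/q}(\theta)$. This proves part 1.

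### The Converse and the Size of the Intervals

Let $p/q$ be admissible and write $e^{-i\theta}W_j=r_j+iw_j$. Since $e^{-i\theta}/(1-L)=-i/\sin\theta$, the numbers $r_j$ do not depend on $\lambda$, while each $w_j$ is affine in $\lambda$ with slope $-1/\sin\theta$.

Put $\bar\tau=1-2p/q$. Averaging the recursion shows that the $r_j$ have mean $\bar\tau$ and that the $w_j$ have mean $(\bar\tau\cos\theta-\lambda)/\sin\theta$. With (20) this yields, uniformly in $p/q$,
$$r_p=\tfrac1q+o(1),\qquad r_{p-1}=-\tfrac1q+o(1),\qquad|w_p-w_{p-1}|=(1+o(1))\tfrac{q+1}q\,\theta. \tag{21}$$
The interval $I_{p/q}(\theta)$ is defined by
$$|w_p|\le r_p\tan\alpha,\qquad|w_{p-1}|\le-r_{p-1}\tan\alpha. \tag{22}$$

Suppose that (22) holds. Then $\Gamma_{q-1}\in\mathcal C$, and so $\Gamma_1,\dots,\Gamma_{q-1}$ all lie in $\mathcal C$ by (20). Adding them to $W_p$, or subtracting them from $W_{p-1}$, shows that $\tau_jW_j\in\mathcal C$ for every $j$.

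We must also check that the orthogonal projections fall on the edges $\pm E$. By (20), the differences $\Gamma_1,\dots,\Gamma_{q-2}$ change $w$ by a total of at most $q\theta/4+o(\alpha)$ in either direction. Hence
$$|w_j|\le\Big(\frac1q+\frac q{2(q+1)}+o(1)\Big)\alpha\le\big(\tfrac56+o(1)\big)\alpha<\alpha<\tan\alpha. \tag{23}$$
So (12) is a central orbit. If $\lambda$ is an interior point of $I_{p/q}(\theta)$, the inequalities (22) are strict and each $W_j$ is interior to its sector. Near the cycle, $T_{A,B}$ is then given by the contractions (11). This proves part 2.

For part 3, the symmetry follows from the substitution $W_j\mapsto-W_{q-1-j}$. The location of the interval follows from (23) and the mean of the $w_j$. Finally, (22) confines $\lambda/\sin\theta$ to the intersection of two intervals. Their radii are $r_p\tan\alpha$ and $-r_{p-1}\tan\alpha$, and their centers are $|w_p-w_{p-1}|$ apart. Therefore
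$$|I_{p/q}(\theta)|\le|\Gamma_{q-1}|\tan\alpha\,\sin\theta\le3\alpha\theta/q,$$
and (21) gives the asymptotic formula for the length. ∎
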